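# More Echoes Can Hurt: Matching Error Bounds and Double Descent in Physics-Informed Neural Network $T_2$ Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed neural network (PINN) can estimate the relaxation time $T_2$ by minimizing the absolute residual of the Bloch equation together with the absolute misfit to $S$ echoes. The available error bound depends on the residuals left after training, so it does not say how the real error changes when echoes are added. We determine the mean error of the loss minimizer up to constant factors. The result holds for every number of echoes and every physics weight $\lambda$, at all Gaussian noise levels for which the resulting error scale is small. At fixed weight, the error first **grows** like $S^{1/2}$ until $S\approx1/\lambda$. It then falls like $S^{-3/2}$, and it reaches the usual order $S^{-1/2}$ only at $S\approx1/\lambda^2$. On the rising branch the estimator is a weighted median of two-echo estimates, and we find its limiting variance. The analysis also gives the smallest order of weight that attains the Cramér–Rao rate.

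**Keywords:** physics-informed neural network, Bloch equation, error of parameter estimation, double descent, total variation.

## 1 Introduction

Quantitative magnetic resonance imaging turns a series of images into maps of tissue parameters. In the heart, a raised $T_2$ indicates edema. The value in each voxel is conventionally obtained by fitting an exponential to $S$ echoes by least squares, with an error of order $S^{-1/2}$.

PINNs [2] replace the exponential by a network and penalize its failure to solve the governing equation. Zhang et al. [1] applied this approach to cardiac $T_2$ mapping and derived an a posteriori error bound. Their loss, Eqs. (7)–(9) of [1], has two special features: neither residual is squared, and the same weights are used for every $S$. They argue that more echoes lower their bound, and they observe a falling error for $S=3,6,10$. This raises a question: *does the minimizer of this loss really improve when it is given more echoes?*

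Existing theory does not answer it. Root-$S$ results for penalized estimation in differential equations use squared equation residuals [3, 4], as does the debiased PINN of Atchadé and Mukherjee [5]. Peng et al. [6] study an absolute data loss numerically, again with a squared physics term. The loss of [1] turns out to be a relative of total variation denoising with $L^1$ fidelity [7]. Risk and pointwise bounds are known for that method [8, 9], but they concern the fitted curve. Our unknown lies inside the penalty, and the joint problem is not convex. That more samples can increase the error is known for linear regression, under the name sample-wise double descent [10].

Here, we prove that

$$\mathbb E\,\frac{|\hat T_2-T_2|}{T_2}\ \asymp\ \frac{\sigma}{M_0}\cdot\frac{\sqrt S}{\min\{S,\lceil\lambda^2S^2\rceil\}}$$

whenever the right side is below a constant. In this formula $\sigma/M_0$ is the relative noise level and $\lambda$ is the normalized physics weight. The bounds are nonasymptotic, contain no logarithms, and hold at each true value of $T_2$. To our knowledge, they are the first matching bounds for an inverse PINN with unsquared losses.

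## 2 Proposed Method

This section fixes the signal model and the estimator, and then develops the lemmas that lead to the error law.

### 2.1 Bloch equation

The transverse magnetization solves $dM_\perp/dt+M_\perp/T_2=0$, so $M_\perp(t)=M_0e^{-t/T_2}$ with $M_0>0$. We observe $S\ge2$ echoes in a fixed window:

$$M'_\perp(t_s)=M_\perp(t_s)+\sigma\zeta_s,\qquad t_s=sT/S,\quad 1\le s\le S.$$

The $\zeta_s$ are independent standard Gaussians. The simulations in [1] use such echo times and Gaussian noise.

The normalized rate is $r_0=T/T_2$. It is sought in an interval $[r_-,r_+]\subset(0,\infty)$, and we assume $r_0\in[r_-+\gamma,r_+-\gamma]$ for some $\gamma>0$. All positive constants $c,C$, and those implied by $\asymp$, depend only on $r_\pm$ and $\gamma$.

### 2.2 PINN for $T_2$ mapping

For a network $\mathcal N$, a trial rate $r$ and weights $w_D,w_S>0$, the loss is

$$\mathcal L(\mathcal N,r)=\frac{w_D}{T}\int_0^T\Big|\frac{d\mathcal N}{dt}+\frac rT\mathcal N\Big|\,dt+\frac{w_S}{S}\sum_{s=1}^S|\mathcal N(t_s)-M'_\perp(t_s)|.\tag{1}$$

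This is the loss of [1], with the collocation average replaced by the integral that it approximates. The replacement is needed when the width is unrestricted. On a finite grid, interpolating both values and derivatives drives the loss to zero for every $r$, a form of overfitting studied in [11].

Let $\hat r$ be any measurable minimizer of $r\mapsto\inf_{\mathcal N}\mathcal L(\mathcal N,r)$, and put $\hat T_2=T/\hat r$. The infimum runs over tanh networks of all widths. These are dense in $C^1[0,T]$ [12], so it may be taken over $C^1[0,T]$.

The error will be expressed through

$$\lambda=\frac{w_D}{Tw_S},\qquad\kappa=\lambda S,\qquad m=\min\{S,\lceil\kappa^2\rceil\},\qquad A=\frac{M_0}{\sigma},\qquad\varepsilon=\frac{\sqrt S}{Am}.$$

### 2.3 Theoretical analysis

Write $q=e^{-r/S}$, and call $q$ *admissible* if $r\in[r_-,r_+]$. Put

$$q_0=e^{-r_0/S},\qquad a_s=q_0^s,\qquad\mu=e^{-r_+},\qquad v=m\sqrt S.$$

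Then $\mu\le a_s\le1$ for $s\le S$, and $S/A=\varepsilon v$. The data divided by $\sigma$ form the vector $Aa+\zeta$.

For a standard Gaussian vector $\xi$, a fixed vector $x$, a set $E$ and a bounded function $f$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives

$$\mathbb P(\xi+x\in E)\ge e^{-\|x\|_2^2}\,\mathbb P(\xi\in E)^2,\qquad|\mathbb Ef(\xi+x)-\mathbb Ef(\xi)|^2\le e^{\|x\|_2^2}\operatorname{Var}f(\xi).\tag{2}$$

The second inequality is the Hammersley–Chapman–Robbins bound.

**Definition 1 (Reduced loss).** For $u,y\in\mathbb R^S$, let $(B_qu)_s=u_{s+1}-qu_s$ for $1\le s<S$, and

$$\Phi_q(y)=\min_u\big\{\|u-y\|_1+\kappa\|B_qu\|_1\big\}.$$

**Lemma 1 (Reduction).** We have $\inf_{\mathcal N}\mathcal L(\mathcal N,r)=(w_S\sigma/S)\,\Phi_q(Aa+\zeta)$. If $\kappa\le1/2$, then $\Phi_q(y)=\kappa\|B_qy\|_1$.

*Proof.* Rescale time to $[0,1]$, which leaves the integral in (1) unchanged, and divide the signal by $\sigma$. If $u_s=\mathcal N(t_s)$, then

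$$(B_qu)_s=\int_{t_s}^{t_{s+1}}e^{-r(t_{s+1}-t)}(\mathcal N'+r\mathcal N)\,dt.$$

Hence $\int|\mathcal N'+r\mathcal N|\ge\|B_qu\|_1$. For given $u$, equality is approached by $\mathcal N=e^{-rt}\varphi$, where $\varphi$ is constant apart from a short monotone transition just before each $t_{s+1}$.

If $\kappa\le1/2$, then $\kappa\|B_qy\|_1\le\kappa\|B_qu\|_1+\|u-y\|_1$, so $u=y$ is optimal. ∎

Neither the minimizers $\hat r$ nor $m$ depend on $\kappa\in(0,1/2]$. We therefore assume $\kappa\ge1/2$ in the proofs of this section, so that $\sqrt m\le2\kappa$.

**Definition 2 (Excess loss).** For $e\in\mathbb R^S$ and $\theta\in\mathbb R$, let

$$J(e;q,\theta)=\|e-\zeta\|_1-\|\zeta\|_1+\kappa\sum_{s<S}|(B_qe)_s+\theta a_s|.$$

The substitution $u=Aa+e$ gives

$$\Phi_q(Aa+\zeta)-\|\zeta\|_1=\min_eJ(e;q,\theta),\qquad\theta=A(q_0-q).$$

Let $(\hat e,\hat q,\hat\theta)$ be a minimizing triple corresponding to $\hat r$. Comparison with $(0,q_0,0)$ and the mean value theorem give

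$$J(\hat e;\hat q,\hat\theta)\le0,\qquad\frac{|\hat T_2-T_2|}{T_2}\asymp|\hat r-r_0|\asymp\varepsilon v|\hat\theta|.\tag{3}$$

**Lemma 2 (Coercivity).** There is a random variable $Z\ge1$ with $\mathbb EZ^2\le C$ such that, for all $e$, all $\theta$ and all admissible $q,q_0$,

$$J(e;q,\theta)\ge c\Big(\frac{\|e\|_1}{\sqrt m}+\sqrt m\,S|\theta|\Big)-\frac{ZS}{m}.$$

*Proof.* Write $\mathrm{TV}(e)=\sum|e_{s+1}-e_s|$. Fix $\delta\in(0,1]$ and an index interval $\Lambda$ with $m\le|\Lambda|<2m$. We first show that, for all $e$,

$$\sum_{s\in\Lambda}\Big(\frac{|e_s|}{2\sqrt m}-|e_s-\zeta_s|+|\zeta_s|\Big)-\delta\sqrt m\,\mathrm{TV}(e|_\Lambda)\le W_\Lambda,\qquad\mathbb EW_\Lambda^2\le C_\delta,\tag{4}$$

where $W_\Lambda\ge0$ does not depend on $e$.

The left side is additive over the positive and negative parts of $e$. By symmetry of $\zeta$, it suffices to treat $e\ge0$. With $E_t=\{s\in\Lambda:e_s>t\}$, the layer-cake formula (as in [7]) turns the left side into

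$$\int_0^\infty\Big[\sum_{s\in E_t}\Big(\frac1{2\sqrt m}-\operatorname{sign}(t-\zeta_s)\Big)-\delta\sqrt m\,\mathrm{TV}(1_{E_t}|_\Lambda)\Big]dt.$$

Let $\nu_t=\mathbb E\operatorname{sign}(t-\zeta_1)\ge c\min(t,1)$, and define

$$R_t=\max_I\frac{\big|\sum_{s\in I}(\operatorname{sign}(t-\zeta_s)-\nu_t)\big|}{\sqrt m\,(|I|/m)^{1/3}},$$

where $I$ runs over the intervals in $\Lambda$. Every interval is a disjoint union of dyadic intervals, at most two of each length. Hoeffding's inequality therefore gives, for $x\ge1$,

$$\mathbb P(R_t>Cx)\le\sum_{1\le2^k<2m}\frac{4m}{2^k}\exp\Big(-\frac{x^2}2\Big(\frac m{2^k}\Big)^{1/3}\Big)\le Ce^{-cx^2}.$$

So every moment of $Q_t=2+\delta^{-2}R_t^3$ is bounded uniformly in $t$ and $m$.

A component $I$ of $E_t$, with $x=|I|/m$, contributes at most

$$\sqrt m\,\big(x/2-\nu_t\sqrt m\,x+R_tx^{1/3}-\delta1_{I\ne\Lambda}\big)\le\sqrt m\,x\,(Q_t-\nu_t\sqrt m).$$

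Here we used $R_tx^{1/3}\le\delta+\delta^{-2}R_t^3x$ when $I\ne\Lambda$, and $x\ge1$ when $I=\Lambda$. The integrand is also nonpositive when $t>\max_\Lambda\zeta$. It is therefore at most

$$2\sqrt m\,(Q_t-\nu_t\sqrt m)^+\,1\{t\le\max\nolimits_\Lambda\zeta\}.$$

Now $\|(Q_t-x)^+\|_{L^4}\le C_\delta(1+x)^{-2}$ for $x\ge0$. So the last display has $L^2$ norm at most $C_\delta\sqrt m(1+t\sqrt m)^{-2}$ for $t\le1$, and at most $C_\delta m^{-1/2}(me^{-t^2/2})^{1/4}$ for $t\ge1$. Integrating in $t$ proves (4).

Next put $\rho_s=(B_qe)_s+\theta a_s$ and $\phi_s=s(S-s)/S^2$. Then $\sum\phi_sa_s\ge cS$ and $|\phi_{s-1}-q\phi_s|\le C/S$. Summing $\sum\phi_s\rho_s$ by parts gives $S|\theta|\le C(\|\rho\|_1+\|e\|_1/S)$. Since $1-q\le r_+/S$, it follows that

$$\mathrm{TV}(e)+S|\theta|\le C(\|\rho\|_1+\|e\|_1/S).$$

Recall that $\sqrt m\le2\kappa$ and $m\le S$. For a small constant $\delta$ we obtain

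$$\delta\sqrt m\,(\mathrm{TV}(e)+S|\theta|)\le\kappa\|\rho\|_1+\frac{\|e\|_1}{4\sqrt m}.$$

Partition $\{1,\dots,S\}$ into at most $S/m$ intervals $\Lambda$ and add the inequalities (4) to this one. The lemma follows with $Z=1+(m/S)\sum W_\Lambda$. ∎

Lemma 2 gives $|\hat\theta|\le CZm^{-3/2}$. This is sharp only when $m\asymp S$, since it ignores averaging over distant parts of the echo train. **Until Theorem 6 we assume $S>Km$**, where $K$ is a sufficiently large constant. In particular $\sqrt m/2\le\kappa\le\sqrt m$.

Write $\Phi=\Phi_{q_0}$ and $B=B_{q_0}$. The function $\Phi$ is a seminorm, and it is unchanged by adding multiples of $a$. Linear programming duality gives

$$\Phi(y)=\max\Big\{\sum_{s<S}p_s(By)_s:\ p_0=p_S=0,\ |p_s|\le\kappa,\ |p_{s-1}-q_0p_s|\le1\ \ (1\le s\le S)\Big\}.\tag{5}$$

For almost every $y$, $\Phi$ is differentiable. The maximizer $p(y)$ is then unique, and $z=\nabla\Phi(y)$ has entries $z_s=p_{s-1}-q_0p_s$. Moreover $p(-y)=-p(y)$ and $p(y+ba)=p(y)$ for $b\in\mathbb R$. For a primal minimizer $u$, complementary slackness reads

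$$z_s=\operatorname{sign}(y_s-u_s)\ \text{ if }y_s\ne u_s,\qquad p_s=\kappa\operatorname{sign}(Bu)_s\ \text{ if }(Bu)_s\ne0.\tag{6}$$

**Definition 3 (Score).** Let $h_s=sa_s/q_0$, so that $(Bh)_s=a_s$. Put $\theta_0=m^{-3/2}/12$ and

$$g(\theta)=\min_eJ(e;q_0,\theta)=\Phi(\zeta+\theta h)-\|\zeta\|_1,\qquad X(\theta)=\sum_sa_s\,p_s(\zeta+\theta h).$$

The function $g$ is convex, and $g'(\theta)=X(\theta)$ almost surely for each fixed $\theta$. The law of $X(0)$ is symmetric.

**Definition 4 (Walls).** Let $L=\lceil16\kappa^2/\mu^2\rceil\asymp m$. Partition $\{1,\dots,S\}$ into consecutive *cells* with lengths in $[3L,6L)$. A cell is a *wall* for $y$ if it contains intervals $I_1<I_2<I_3$ such that

$$(-1)^k\sum_{s\in I_k}a_s\operatorname{sign}(y_s-ba_s)>2\kappa,\qquad k=1,2,3,$$

for some number $b$ different from all ratios $y_s/a_s$ in the cell.

Walls play the role that extrema play in the renewal structure of the Brownian taut string [13]. Their length $\kappa^2$ is the Imry–Ma scale of a chain in a random field [14].

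**Lemma 3 (Screening).**

(a) For $y=\zeta+\theta h$ with $|\theta|\le\theta_0$, the cells are walls independently, each with probability at least $c$.

(b) Suppose $y,y'$ have unique dual maximizers $p,p'$ and agree on a wall and everywhere to its left. Then $p_s=p'_s$ for all $s$ to the left of the wall. The same holds with "right" in place of "left".

Changing the data on one side at a time shows that $p$ between two walls is almost surely unaffected by the data beyond them.

*Proof.* (a) Take three disjoint intervals of length $L$ in the cell. For $\theta=b=0$, the three sums are independent Rademacher sums with standard deviation at least $4\kappa$. By the Paley–Zygmund inequality, each required inequality has probability at least $3/32$.

For general $\theta$, take $b=\theta i/q_0$, where $i$ is the first index of the cell. On the cell, $\|\theta h-ba\|_2\le C\theta_0L^{3/2}\le C$, so (2) applies. Independence holds because the cells are disjoint.

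(b) Telescoping gives

$$\Big|\sum_{s=i}^ja_sz_s\Big|=|a_ip_{i-1}-a_{j+1}p_j|\le2\kappa.$$

If $u_s\le ba_s$ throughout $I_2$, then (6) gives $z_s\ge\operatorname{sign}(y_s-ba_s)$ there, which contradicts this bound. So $u_s/a_s>b$ somewhere in $I_2$. In the same way, $u_s/a_s<b$ somewhere in $I_1$ and somewhere in $I_3$.

Thus $Bu$ has a positive entry and a later negative entry inside the wall. By (6), $p$ takes the value $\kappa$ and later the value $-\kappa$. Hence there is $k$, with $k,k+1,k+2$ in the wall, such that $p_k\ge p'_k$ and $p_{k+1}\le p'_{k+1}$.

Both $p_k-q_0p'_{k+1}$ and $p'_k-q_0p_{k+1}$ lie between $p'_k-q_0p'_{k+1}$ and $p_k-q_0p_{k+1}$. Exchanging the entries of $p$ and $p'$ with index at most $k$ therefore gives two feasible vectors in (5). The sum of the two objectives is unchanged, because $(By)_s=(By')_s$ for $s\le k$. Both new vectors are thus optimal, and uniqueness gives $p_s=p'_s$ for $s\le k$. For the right-hand version, exchange the entries with index above $k$. ∎

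**Lemma 4 (Curvature).** For $|\theta|\le\theta_0$, we have $\frac d{d\theta}\mathbb EX(\theta)\asymp v^2$.

*Proof. Upper bound.* Fix $s$, write $p_s=p_s(\zeta+\theta h)$, and let $x=h-(s/q_0)a$. Gaussian integration by parts and invariance along $a$ give

$$\frac d{d\theta}\mathbb Ep_s=\mathbb E[p_s\langle\zeta,x\rangle],\qquad x_j=(j-s)a_j/q_0.$$

Split the inner product over the cells. On a cell that is $k$ cells away from $s$, the norm of $x$ is at most $C(k+1)L^{3/2}$. Let $p'_s$ be computed after resampling the noise in that cell. Replacing $p_s$ by $p_s-p'_s$ does not change the cell's contribution.

By Lemma 3, $p_s=p'_s$ if a wall lies in between. So $\|p_s-p'_s\|_{L^2}\le C\kappa e^{-ck}$. Applying Cauchy–Schwarz and summing over $k$ and $s$ gives the bound $CS\kappa L^{3/2}\le Cv^2$.

*Lower bound.* Let $H$ be the Hessian of the smooth convex function $x\mapsto\mathbb E\Phi(\zeta+x)$ at $\theta h$. With $z=\nabla\Phi(\zeta+\theta h)$,

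$$H_{ij}=\mathbb E[z_i\zeta_j],\qquad Ha=0,\qquad\frac d{d\theta}\mathbb EX(\theta)=h^\top Hh.$$

For real numbers,

$$|\alpha\vee\alpha'-\beta\vee\beta'|+|\alpha\wedge\alpha'-\beta\wedge\beta'|\le|\alpha-\beta|+|\alpha'-\beta'|.$$

Apply this to each term in Definition 1, using the coordinatewise maximum and minimum of two minimizers as competitors. We get $\Phi(y\vee y')+\Phi(y\wedge y')\le\Phi(y)+\Phi(y')$; this is Topkis's argument [15]. Averaging over $\zeta$ preserves the inequality, so $H_{ij}\le0$ for $i\ne j$.

Put $c_{ij}=-a_ia_jH_{ij}\ge0$ for $i\neq j$. For an integer $\ell\ge1$, let $w_i=a_i\sum_{|j-i|<\ell}a_j\zeta_j$. Since $Ha=0$,

$$h^\top Hh=q_0^{-2}\sum_{i<j}c_{ij}(j-i)^2\ \ge\ \ell^2\sum_{j-i\ge\ell}c_{ij}=\frac{\ell^2}2\,\mathbb E\langle z,w\rangle.\tag{7}$$

It remains to show that $\mathbb E\langle z,w\rangle\ge cS$ for some $\ell\asymp m$. By convexity,

$$\langle z,w\rangle\ge2\ell\,\big[\Phi(\zeta+\theta h)-\Phi(\zeta+\theta h-w/(2\ell))\big].$$

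By Lemma 2, the first term in the bracket has mean at least $\sqrt{2/\pi}\,S-CS/m$. The competitor $u=\theta h$ bounds the second term by $\|\zeta-w/(2\ell)\|_1+S/m$. Each entry of $\zeta-w/(2\ell)$ is a centered Gaussian with variance at most

$$1-\frac{a_i^2}{\ell}+\frac{a_i^2}{2\ell}\le1-\frac{\mu^2}{2\ell}.$$

Therefore

$$\mathbb E\langle z,w\rangle\ge S\Big(\frac{\mu^2}{\sqrt{2\pi}}-\frac{C\ell}m\Big).$$

For a large constant $K_0$ and $m\ge K_0$, the choice $\ell=\lfloor m/K_0\rfloor$ works.

If $m<K_0$, take $\ell=1$. Then

$$\mathbb E\langle z,w\rangle=\sum_ia_i^2H_{ii}\ge\mu^2\,\mathbb E\langle z,\zeta\rangle\ge\mu^2\big[\mathbb E\Phi(\zeta+\theta h)-\Phi(\theta h)\big].$$

Lemma 1 and monotonicity in $\kappa$ give $\Phi(y)\ge\frac12\|By\|_1$. Each entry of $B(\zeta+\theta h)$ is Gaussian with variance at least one, so the first term in the bracket is at least $S/6$. The second is at most $\kappa\theta_0S\le S/12$. Now (7) finishes the proof. ∎

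**Lemma 5 (Fluctuation).** For $|\theta|\le\theta_0$, we have $\|X(\theta)-\mathbb EX(\theta)\|_{L^4}\le Cv$. Moreover, $\operatorname{Var}X(0)\ge cv^2$.

*Proof. Upper bound.* Resample one cell. By Lemma 3, $p$ changes only on the stretch from the nearest wall on its left to the nearest wall on its right, or to the end of the train if there is none. The number of cells in this stretch has a geometric tail. So the change in $X(\theta)$ has $L^4$ norm at most $C\kappa L$.

By conditional Jensen, the same bound holds for the martingale differences obtained by revealing the cells in order. Burkholder's inequality gives the bound $C\kappa L\sqrt{S/L}\le Cv$.

*Lower bound.* Form disjoint groups of $N$ consecutive cells, leaving fewer than $N$ cells over. The constant $N$ is chosen below, and $K$ is chosen after $N$. For a group $G$ let

$$Y_G(y)=\sum_{s\in G}a_sp_s(y),\qquad\text{so that}\quad|Y_G|\le6N\kappa L.$$

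Lemma 4 gives $\mathbb EX(\theta_0)\ge c_1\kappa S$ for a constant $c_1$. Call $G$ *good* if

$$\mathbb EY_G(\zeta+\theta_0h)\ge\tfrac34c_1N\kappa L.$$

For large $K$, the leftover cells contribute at most $c_1\kappa S/2$ to $\mathbb EX(\theta_0)$. There are at most $S/(3NL)$ groups, so those that are not good contribute at most $c_1\kappa S/4$. Hence there are at least $c_1S/(24NL)$ good groups.

Fix a good group. Split $\zeta$ into $U$ (its $N-2$ inner cells), $V$ (its two end cells) and $O$ (the rest). Let $f(U,V)=\mathbb E[X(0)\mid U,V]$. Let $x$ be the restriction of $\theta_0(h-(i/q_0)a)$ to the inner cells, where $i$ is the first index of $G$. Then $\|x\|_2\le CN^{3/2}$.

Fix, outside a null set, a value of $V$ for which both end cells are walls. By Lemma 3(b), changing $U$ does not change $p$ outside $G$. Thus

$$\mathbb E_U[f(U+x,V)-f(U,V)]=\mathbb E_{U,O}[Y_G(U+x,V,O)-Y_G(U,V,O)].\tag{8}$$

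The vectors $(U+x,V,O)$ and $\zeta+\theta_0(h-(i/q_0)a)$ agree on the inner cells. Their dual maximizers therefore agree between any two inner walls. By Lemma 3(a), the expected number of cells of $G$ that do not lie between two inner walls is bounded independently of $N$. Consequently

$$|\mathbb E_{U,O}Y_G(U+x,V,O)-\mathbb EY_G(\zeta+\theta_0h)|\le C\kappa L.$$

Likewise, $\mathbb E_{U,O}Y_G(U,V,O)$ is within $C\kappa L$ of $\mathbb EY_G(\zeta)=0$. Choose $N$ with $\frac34c_1N-2C\ge1$. Then (8) is at least $\kappa L$, and (2) gives $\operatorname{Var}_Uf(U,V)\ge c\kappa^2L^2$.

Both end cells are walls with probability at least $c$, so $\operatorname{Var}f\ge c\kappa^2L^2$. The functions $f$ for distinct groups are projections of the centered variable $X(0)$ onto orthogonal subspaces. Bessel's inequality gives $\operatorname{Var}X(0)\ge c\kappa^2LS\ge cv^2$. ∎

We now drop the assumption $S>Km$.

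**Theorem 6 (Matching error bounds for $T_2$ estimation).** There are positive constants $\varepsilon_0,c,C$, depending only on $r_\pm$ and $\gamma$, with the following property. For all $S\ge2$, $\lambda>0$ and $\sigma>0$ with $\varepsilon\le\varepsilon_0$,

$$c\,\varepsilon\ \le\ \mathbb E\,\frac{|\hat T_2-T_2|}{T_2}\ \le\ C\,\varepsilon,\qquad\varepsilon=\frac\sigma{M_0}\cdot\frac{\sqrt S}{\min\{S,\lceil\lambda^2S^2\rceil\}}.$$

*Proof. Case 1: $S\le Km$.* Lemma 2 and (3) give $|\hat\theta|\le CZm^{-3/2}\le CZ/v$. Hence $\mathbb E|\hat r-r_0|\le C_1\varepsilon$, and this holds for every true rate in $[r_-,r_+]$.

Apply this bound at the true rate $r_1=r_0+4C_1\varepsilon$, which lies in $[r_-,r_+]$ when $\varepsilon_0$ is small. Under $r_1$, the event $|\hat r-r_0|\ge2C_1\varepsilon$ has probability at least $1/2$. The normalized data means under $r_0$ and $r_1$ are at distance at most $A\sqrt S\cdot4C_1\varepsilon\le4C_1K$. By (2), the event has probability at least $c$ under $r_0$. This proves the lower bound.

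*Case 2: $S>Km$.* By (3), we must show that $\mathbb E|\hat\theta|\asymp1/v$.

We first compare the problem with the convex function $g$. Suppose $e$ satisfies $J(e;q',\theta')\le S/m$ for some $\theta'$ and some admissible $q'$. Lemma 2 gives $\|e\|_1\le CZS/\sqrt m$. For such $e$ and $\theta=A(q_0-q)$,

$$|J(e;q,\theta)-J(e;q_0,\theta)|\le\frac{\kappa|\theta|\,\|e\|_1}A\le\eta|\theta|,\qquad\eta:=CZ\varepsilon v.\tag{9}$$

In particular,

$$g(\hat\theta)-\eta|\hat\theta|\le J(\hat e;\hat q,\hat\theta)\le g(0).\tag{10}$$

*Upper bound.* Let $0<t\le\theta_0$. If $\hat\theta\ge2t$, then convexity and (10) give

$$tX(0)+tX(t)\le g(2t)-g(0)\le2t\eta.$$

By Lemma 4, $\mathbb EX(t)\ge ctv^2$. By Lemmas 2 and 5, the variables $\eta$, $X(0)$ and $X(t)-\mathbb EX(t)$ have $L^2$ norm at most $Cv$. Chebyshev's inequality, and the same argument for negative $\hat\theta$, give

$$\mathbb P(|\hat\theta|\ge2t)\le C/(tv)^2.$$

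Lemma 2 also gives $\|\hat\theta\|_{L^2}\le C\theta_0$. Therefore

$$\mathbb E|\hat\theta|\le\int_0^{2\theta_0}\mathbb P(|\hat\theta|\ge t)\,dt+\|\hat\theta\|_{L^2}\,\mathbb P(|\hat\theta|\ge2\theta_0)^{1/2}\le C/v.$$

*Lower bound.* Lemma 5, symmetry and the Paley–Zygmund inequality give a constant $\beta>0$ with $\mathbb P(X(0)\le-4\beta v)\ge4\beta$. Let $t=\alpha/v$ with $0<\alpha\le1/12$, so that $t\le\theta_0$. The variable $X(t)-X(0)$ is nonnegative, and its mean is at most $C\alpha v$ by Lemma 4.

Take $\alpha$ and $\varepsilon_0$ small and $C_2$ large. By Markov's inequality, each of the events

$$X(t)-X(0)>\beta v,\qquad\eta>\beta v,\qquad|X(0)|>C_2v$$

has probability at most $\beta$. So with probability at least $\beta$, none of them occurs and $X(0)\le-4\beta v$. On this event,

$$g(t)\le g(0)+tX(t)\le g(0)-3\alpha\beta.$$

The value $q_t=q_0-t/A=q_0-\alpha\varepsilon/S$ is admissible for small $\varepsilon_0$. A minimizer $e^t$ of $J(\cdot\,;q_0,t)$ has value at most $J(0;q_0,t)\le S/m$. Thus (9) applies to it, and

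$$J(\hat e;\hat q,\hat\theta)\le J(e^t;q_t,t)\le g(t)+\eta t\le g(0)-2\alpha\beta.$$

On the other hand, (10) and convexity give $J(\hat e;\hat q,\hat\theta)\ge g(0)-(C_2+\beta)v|\hat\theta|$. Hence $|\hat\theta|\ge c/v$ with probability at least $\beta$. ∎

The theorem has three interpretations.

1) *The weight sets the range over which the physics acts.* By Lemma 3, the fit couples about $m$ consecutive echoes. Informally, each such stretch determines $\theta$ to within $m^{-3/2}$, and averaging $S/m$ stretches gives $1/(m\sqrt S)$.

2) *The loss of accuracy is a factor of order $S/m$.* This is the ratio of the error to the Cramér–Rao order $\sigma/(M_0\sqrt S)$. It equals $S$ when $\lambda S\le1$, and it does not shrink as the noise decreases.

3) *There is a sharp rule for the weight.* Within the range of the theorem, the Cramér–Rao order is attained as $S\to\infty$ if and only if $w_D/w_S$ is at least of order $T/\sqrt S$.

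**Corollary 7 (Double descent in the number of echoes).** Fix $\lambda\le1/4$ and $\sigma/M_0\le\varepsilon_0\sqrt\lambda$. Then, for all $S\ge2$,

$$\mathbb E\,\frac{|\hat T_2-T_2|}{T_2}\asymp\frac\sigma{M_0}\times\begin{cases}S^{1/2},&S\le\lambda^{-1},\\ \lambda^{-2}S^{-3/2},&\lambda^{-1}\le S\le\lambda^{-2},\\ S^{-1/2},&S\ge\lambda^{-2}.\end{cases}$$

*Proof.* In the three ranges we have $m=1$, $\lambda^2S^2\le m\le2\lambda^2S^2$ and $m=S$, respectively. In each of them $\sqrt S/m\le\lambda^{-1/2}$, so Theorem 6 applies. ∎

At the peak, the error exceeds that of a two-echo acquisition by a factor of order $\lambda^{-1/2}$. It returns to the two-echo level only at $S\asymp\lambda^{-4/3}$.

## 3 Results

The rising branch can be described exactly when $\lambda S\le1/2$. We do this first and then apply it to the protocols of [1]. All statements are analytical, and no new experiments are reported.

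### 3.1 Exact estimator and variance on the rising branch

**Proposition 8.** Let $\lambda S\le1/2$ and $y=Aa+\zeta$.

(a) $\hat q$ is a median of the ratios $y_{s+1}/y_s$ with weights $|y_s|$, clipped to the admissible interval.

(b) If $S\to\infty$ and $\varepsilon=\sigma\sqrt S/M_0\to0$, with $r_0$ fixed and $\lambda S\le1/2$ throughout, then

$$\frac{M_0}{\sigma\sqrt S}\cdot\frac{\hat T_2-T_2}{T_2}\ \Longrightarrow\ \mathrm N\Big(0,\ \frac{2\pi}{3r_0(1-e^{-2r_0})}\Big).$$

*Proof.* By Lemma 1, $\hat q$ minimizes $\sum_s|y_s|\,|y_{s+1}/y_s-q|$. This is (a).

For (b), view this sum as a convex function $\psi$ of $\theta=A(q_0-q)$. Fix $t$ and take $\theta=t/\sqrt S$, which is eventually interior to the allowed range. Then

$$\psi'(\theta)=\sum_{s<S}(a_s+\zeta_s/A)\operatorname{sign}(\zeta_{s+1}-q\zeta_s+\theta a_s).$$

The terms with $\zeta_s/A$ total $O_{\mathbb P}(S/A)=o_{\mathbb P}(\sqrt S)$. The signs form a 1-dependent sequence with means $(1+o(1))\theta a_s/\sqrt\pi$. The covariance of neighboring signs tends to $(2/\pi)\arcsin(-1/2)=-1/3$.

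Put $I=\int_0^1e^{-2r_0x}dx$. The central limit theorem for bounded 1-dependent arrays gives

$$\psi'(t/\sqrt S)/\sqrt S\Longrightarrow\mathrm N\big(tI/\sqrt\pi,\ I/3\big).$$

By convexity, $\mathbb P(\sqrt S\,\hat\theta\le t)$ lies between $\mathbb P(\psi'(t/\sqrt S)>0)$ and $\mathbb P(\psi'(t/\sqrt S)\ge0)$. Hence $\sqrt S\,\hat\theta\Rightarrow\mathrm N(0,\pi/(3I))$. Finally,

$$(\hat T_2-T_2)/T_2=-(1+o_{\mathbb P}(1))\,\varepsilon\sqrt S\,\hat\theta/r_0.\qquad∎$$

### 3.2 Cardiac protocols

The experiments in [1] use $w_D/w_S=0.01$ and $S\le10$. The value of $\lambda$ depends on the unit in which time enters the network. If time is in milliseconds, or the window is scaled to length one, then $\lambda S\le0.1$. Proposition 8(a) then covers their simulation, phantom and black-blood protocols.

For echoes at 30, 60 and 90 ms with $y_1>y_2>0$, the first ratio carries more than half the weight. Up to clipping, the loss minimizer is

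$$\hat T_2=\frac{30\text{ ms}}{\log(y_1/y_2)}.$$

The third echo has no influence on it.

With a unit window, the two transitions in Corollary 7 are at the scales $S\approx10^2$ and $S\approx10^4$. The corollary holds up to constants, so it does not conflict with the improvement observed in [1] between three and ten echoes.

## 4 Discussion

### 4.1 More results on the estimation error

The factor $\sqrt S$ on the rising branch comes from the absolute value. If the squared residuals of the interpolant were minimized, the estimate would be $\hat q=\sum y_sy_{s+1}/\sum y_s^2$. To first order in $\sigma$, its error is

$$A^{-1}\sum_{s<S}a_s(\zeta_{s+1}-q_0\zeta_s)\Big/\sum_{s<S}a_s^2.$$

The numerator nearly telescopes and has bounded variance. The first-order error in $r$ is therefore $O(\sigma/M_0)$ for every $S$. Taking signs of the differences destroys this cancellation, and Lemma 5 shows that it is not restored while $S>Km$.

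Zhang et al. also report that the real error is about half their bound. This ratio cannot persist as $S$ grows. With $p=1$ and a positive denominator, their bound is at least its noise term divided by the sampled signal mass, and hence at least $(\sigma/M_0)\|\zeta\|_1/S$. Under the hypotheses of Corollary 7, the ratio of real error to bound is then $O_{\mathbb P}(\sqrt S/m)$, which tends to zero when $S\lambda^{4/3}\to\infty$.

### 4.2 Extension of theory

The proofs use only the scalar decay equation, so they apply to any mono-exponential measurement, including $T_2^*$ and diffusion decay. They describe global minimizers of (1) over networks of unrestricted width. A narrow or early-stopped network is regularized further and may behave differently.

We have not treated Rician noise, unequal echo spacing or the range $\varepsilon>\varepsilon_0$. The sharp constant on the $S^{-3/2}$ branch also remains open.

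## 5 Conclusion

We determined, up to constants, the mean $T_2$ error of the Bloch-equation PINN with unsquared losses, for all echo numbers and all weights whenever $\varepsilon\le\varepsilon_0$. At a fixed small weight, the error rises like $S^{1/2}$, falls like $S^{-3/2}$, and only then follows the parametric rate. A physics weight with $w_D/w_S$ at least of order $T/\sqrt S$ is necessary and sufficient for that rate.
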